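\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\SSC}{\mathrm{SSC}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The critical horizon of basis pursuit in sparse optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The task of steering a single-input discrete-time linear system with as few non-zero inputs as possible is studied, together with its $\ell_1$-relaxation, basis pursuit (BP). The equivalence of the two problems is shown to undergo a sharp, deterministic phase transition. For a controllable system with poles $\lambda_1,\dots,\lambda_m$ and any $s\ge2$, (BP) recovers every $s$-sparse input until the horizon reaches
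\[
\sum_{j=1}^m\frac{1+\lambda_j}{\sqrt{1+2\lambda_j\cos(\pi/s)+\lambda_j^2}},
\]
and ceases to do so afterwards. The transition window has width $O(m^{1/3}\log^{2/3}m)$, uniformly over all poles with $|\arg\lambda_j|\le\pi/8$. This covers all systems with sign-consistent controllability operator and all sufficiently fast sampled systems. Further, the largest sparsity that weighted (BP) can guarantee with a sign-consistent $m\times n$ matrix is exactly $\lfloor (n-1)/(n-m+1)\rfloor$, the value that McMullen and Shephard conjectured for all centrally symmetric polytopes. Finally, once $n\ge 2m-1$, no sign-invariant norm recovers all $2$-sparse vectors from such a matrix.
\end{abstract}

\section{Introduction}

Many questions in signal processing and control ask for the sparsest solution of a linear system. For $V\in\R^{m\times n}$ and $y\in\R^m$, this is the problem
\begin{equation}\label{eq:l0}\tag{$\ell_0$}
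\text{minimize } \|u\|_0 \quad\text{subject to } Vu=y,
\end{equation}
where $\|u\|_0$ counts the non-zero entries of $u$. In practice one solves the linear program
\begin{equation}\label{eq:bp}\tag{BP}
\text{minimize } \|u\|_1 \quad\text{subject to } Vu=y.
\end{equation}
For Gaussian $V$, phase transition curves describe when this substitution is justified, and a sparsity proportional to $m$ is recovered at any fixed ratio $n/m$ \cite{donoho2006,foucart}.

In control, $V$ is dictated by the plant. Driving $x(t+1)=Ax(t)+bu(t)$ to the origin in $N$ steps with the fewest non-zero inputs is \eqref{eq:l0} with
\begin{equation}\label{eq:ctrl}
V=\Cc^N(A,b):=\begin{bmatrix}b&Ab&\cdots&A^{N-1}b\end{bmatrix},\qquad y=-A^Nx(0).
\end{equation}
In continuous time and with bounded inputs, the relaxation is exact under a normality assumption \cite{nagahara2016}. In discrete time, sufficient conditions have been given through the restricted isometry property \cite{nagahara2016b}, which is hard to verify in general \cite{tillmann}.

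Marmary and Grussler \cite{marmary} approached the question from the side of failure. They gave a test for single columns that (BP) never uses, and made it tractable for \emph{sign-consistent} controllability matrices, i.e., those whose maximal minors share a sign. Their test is inconclusive for slow poles, and they suggested that the choice of the horizon and of the poles may help (BP). As future work, they proposed to quantify the gap between success and failure guarantees, and to treat other matrix structures and other sparsity-inducing norms.

This work closes that gap for recovery of all $s$-sparse inputs, up to a lower-order term. We show that for $s\geq2$, the longest horizon at which (BP) recovers them all is
\begin{equation}\label{eq:intro}
\sum_{j=1}^m\frac{1+\lambda_j}{\sqrt{1+2\lambda_j\cos(\pi/s)+\lambda_j^2}}+O\big(m^{1/3}\log^{2/3}m\big).
\end{equation}
Thus each pole contributes its own explicit share of the horizon. The poles may be repeated, clustered or unstable. They may also be complex with $|\arg\lambda_j|\le\pi/8$, so sign consistency is not needed. The formula also solves the pole placement problem asymptotically: among nonnegative poles, a chain of integrators is best, with horizon $m/\cos(\pi/2s)$. Even for two non-zero inputs, this is only $\sqrt2\,m$.

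We then ask whether weights or other norms can help, and answer this for all sign-consistent matrices. For nonnegative vectors, such matrices are known to be ideal, as $2s+1$ rows suffice \cite{decastro,schiebinger}. For signed vectors, we prove that the best sparsity guaranteed by weighted (BP) is exactly $\lfloor(n-1)/(n-m+1)\rfloor$. McMullen and Shephard \cite{mcmullen} proved this bound for $n-m\le2$, in the language of neighborly centrally symmetric polytopes, and conjectured it in general. Their conjecture is false by a wide margin (see \cite{linial} and its references), but it turns out to describe the sign-consistent case exactly. For $s=2$, arbitrary sign-invariant norms raise the bound on $n$ by at most one.

Our proof of \eqref{eq:intro} builds on two classical themes. The first is weighted potential theory, including polynomials with a prescribed multiple zero \cite{lachance}, weighted approximation \cite{pritsker,saff}, and polynomials bounded on a grid \cite{rakhmanov}. Related tools were recently applied to the conditioning of Vandermonde matrices \cite{shah}. The second is Logan's phenomenon: a bandlimited function cannot have half of its $L^1$-norm on a small set \cite{bkp,donohologan,donohostark}. Sharp results in a continuous variable are due to Malykhin and Ryutin \cite{malykhin}; see also \cite{sharpL1}. We need a version for sequences with a quantitative margin, which we prove directly.

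Section~\ref{sec:prelim} collects the background. Section~\ref{sec:main} states the results, Section~\ref{sec:exm} applies them to fuel-optimal control, and Section~\ref{sec:cncl} concludes. All proofs are given in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $(k:l)=\{k,\dots,l\}$, $e_t$ for the unit vectors, and $h_S$ for the restriction of $h$ to the indices in $S$. A vector is \emph{$s$-sparse} if it has at most $s$ non-zero entries. A norm is \emph{absolute} if it is invariant under sign changes of the entries; such norms are monotone in the absolute values of the entries. For $h\in\ell_1(\Z)$, let $\hat h(\xi)=\sum_th_te^{it\xi}$. We set $\sinc x=\sin(\pi x)/(\pi x)$. Square roots are principal.

\subsection{Null Space Property}
We call (BP) \emph{$s$-exact} for $V$ if every $s$-sparse $u$ is the unique solution of (BP) with $y=Vu$. In that case, $u$ is also the unique solution of \eqref{eq:l0}.

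\begin{prop}[{\cite[Theorem~4.5]{foucart}}]\label{prop:nsp}
(BP) is $s$-exact for $V$ if and only if $\|h_S\|_1<\frac12\|h\|_1$ for all $h\in\ker V\setminus\{0\}$ and all $|S|\le s$.
\end{prop}

\subsection{Linear Time-Invariant Discrete-Time Systems}
Let $A\in\R^{m\times m}$ have eigenvalues $\lambda_1,\dots,\lambda_m$, listed with multiplicity, and let $(A,b)$ be controllable. We index the columns $A^tb$ of $\Cc^N(A,b)$ by $t\in(0:N-1)$, so that $u_t$ is the input at time $N-1-t$. By controllability,
\begin{equation}\label{eq:kernel}
h\in\ker\Cc^N(A,b)\iff \prod_{j=1}^m(z+\lambda_j)\ \text{ divides }\ H(z):=\sum_{t=0}^{N-1}(-1)^th_tz^t .
\end{equation}
Null vectors can be padded with zeros. Hence (BP) is $s$-exact precisely up to the \emph{critical horizon}
\[
N_s^\ast(A):=\sup\{N\ge m:\ \text{(BP) is $s$-exact for }\Cc^N(A,b)\},
\]
which depends only on the poles. We consider poles in the sector
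\[
\Sigma:=\{re^{i\vartheta}:\ r\ge0,\ |\vartheta|\le\pi/8\}.
\]
For a sampled continuous-time system, it suffices to take $16$ samples per period of each oscillating mode.

\subsection{Sign Consistency}
A matrix $V\in\R^{m\times n}$, $n>m$, is \emph{sign consistent} ($V\in\SC_m$) if it has rank $m$ and no two of its $m$-minors have opposite signs. If, in addition, none of them vanishes, we write $V\in\SSC_m$. If $\Cc^N(A,b)\in\SC_m$ for all $N>m$, then the poles are nonnegative \cite[Lemma~4]{marmary}, and so lie in $\Sigma$. We use two standard facts.

\begin{prop}\label{prop:sc}
Let $V\in\R^{m\times n}$, $n>m$, have rank $m$.
\begin{enumerate}[label=\roman*.]
\item If $V\in\SC_m$, then $V$ is a limit of matrices in $\SSC_m$.
\item $V\in\SC_m$ if and only if the \emph{alternated kernel} $\{((-1)^th_t)_t: h\in\ker V\}$ is the row space of a matrix in $\SC_{n-m}$.
\end{enumerate}
\end{prop}
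The first follows from the Cauchy--Binet formula, by multiplying $V$ with the strictly totally positive matrix $(q^{(k-l)^2})_{k,l}$ and letting $q\downarrow0$ \cite{karlin}. For the second, see \cite[Lemma~1.11]{karp}.

\section{Main results}\label{sec:main}
We first determine the critical horizon and explain the mechanism behind it. We then turn to general sign-consistent matrices, weights and other norms.

\subsection{Critical Horizon for System Matrices}
For poles in $\Sigma$ and $0<\theta\le\pi/2$, define the real numbers
\[
\mathcal N(\theta):=\sum_{j=1}^m\frac{1+\lambda_j}{\sqrt{1+2\lambda_j\cos\theta+\lambda_j^2}},\qquad
\mathcal T(\theta):=\frac{\mathcal N(\theta)}2+\frac12\sum_{j=1}^m\frac{1-\lambda_j^2}{1+2\lambda_j\cos\theta+\lambda_j^2},
\]
and put $N_s:=\mathcal N(\pi/s)$. We will see that $m\le N_s<1.5m$.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $(A,b)$ be controllable with poles in $\Sigma$, let $s\ge2$, and set
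\[
W_s:=C_0\big((N_s-m)^{1/3}\log^{2/3}(2m)+\log(2m)\big).
\]
\begin{enumerate}[label=\roman*.]
\item It holds that $|N_s^\ast(A)-N_s|\le W_s$.
\item If $N_s-m\ge C_0\log(2m)$, there is an index $t_0$ with $|t_0-\mathcal T(\pi/s)|\le W_s$ such that, for all $N>N_s+W_s$ and all $y$, no solution of (BP) has non-zero entries of alternating signs at $t_0,\dots,t_0+s-1$.
\end{enumerate}
\end{thm}

The transition is sharp even on the scale of $N-m$ whenever $(N_s-m)/\log m\to\infty$, and $s$ may grow with $m$. Item~ii identifies what is lost: a burst of $s$ alternating inputs at an explicit time, whatever its amplitudes and the remaining inputs are.

\begin{cor}\label{cor:poles}
Among controllable systems of order $m$ with nonnegative poles, and uniformly in $s\ge2$,
\[
\sup_A N_s^\ast(A)=\frac{m}{\cos(\pi/2s)}+O\big(m^{1/3}\log^{2/3}(2m)\big).
\]
The unique maximizer of $N_s$ is $\lambda_1=\dots=\lambda_m=1$.
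\end{cor}

\begin{rem}
Only the kernel matters, so Theorem~\ref{thm:main} also applies to Hankel matrices of minimal realizations with at least $m$ rows. Neither $C_0$ nor the angle $\pi/8$ has been optimized. The theorem is meant for large $m$, whereas Theorems~\ref{thm:sc} and~\ref{thm:norm} below contain no unspecified constants.
\end{rem}

\subsection{Bandwidth of the Null Space}
The function $\mathcal N$ converts a bandwidth into a horizon. Up to the horizon $\mathcal N(\theta)$, the alternated null vectors are almost bandlimited to $[-\theta,\theta]$.

\begin{lem}\label{lem:band}
There is an absolute $c>0$ such that the following holds. Let the poles lie in $\Sigma$, $0<\theta\le\pi/2$, $0<\delta\le10^{-3}$ and $N-1\le\mathcal N(\theta)$. Then every null vector $h$ in \eqref{eq:kernel} satisfies
\[
|H(e^{i\xi})|\le \exp\big(-c\,\delta^{3/2}(\mathcal N(\theta)-m)\big)\|h\|_1\qquad\text{for }(1+\delta)\theta\le|\xi|\le\pi .
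\]
\end{lem}

In turn, any bandwidth below $\pi/s$ forces the null space property.

\begin{lem}\label{lem:logan}
Let $s\ge2$ and $0<\delta<1$. Let $h\in\ell_1(\Z)$ be real with $\hat h(\xi)=0$ for $(1-\delta)\pi/s\le|\xi|\le\pi$. Then
\[
\big(2+\min\{\delta^2,\,1/(2s^2)\}\big)\|h_S\|_1\le\|h\|_1\qquad\text{for all }|S|\le s .
\]
\end{lem}

These lemmas yield the success half of Theorem~\ref{thm:main}. For the failure half, we show that the bandwidth in Lemma~\ref{lem:band} is really available near the index $\mathcal T(\theta)$. There, null vectors approximate a sequence of bandwidth slightly above $\pi/s$ that has more than half of its norm on $s$ entries.

\subsection{General Sign-Consistent Matrices}
Positive weights in the $\ell_1$-norm amount to a scaling of the columns, which preserves sign consistency. The next lemma provides null vectors that work against all weights at once.

\begin{lem}\label{lem:flow}
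Let $V\in\R^{m\times n}$ be a limit of matrices in $\SSC_m$, and $k=n-m\ge1$. Choose any $c_0<\dots<c_k$ in $(1:n)$, with subscripts read modulo $k+1$, and let $F$ consist of the other $m-1$ indices. Let $B_j$ be the cyclic interval from $c_j$ up to, but excluding, $c_{j+1}$. Then there are $h^0,\dots,h^k\in\ker V$, not all zero, such that $h^j$ is supported in $F\cup\{c_j,c_{j+1}\}$ and
\begin{equation}\label{eq:flow}
|h^j_t|=\sum_{l\ne j}|h^l_t|\qquad\text{for all }t\in B_j .
\end{equation}
\end{lem}

For $V\in\SSC_m$, these vectors are found by one Gaussian elimination.

\begin{thm}\label{thm:sc}
Let $n>m$ and $s\ge1$. If (BP), with any positive weights, is $s$-exact for some $V\in\SC_m$ with $n$ columns, then
\begin{equation}\label{eq:ms}
s\,(n-m+1)<n .
\end{equation}
Conversely, if \eqref{eq:ms} holds, then (BP) is $s$-exact for some $V\in\SSC_m$ with $n$ columns.
\end{thm}

In particular, $2$-exactness requires $n\le2m-3$. Without sign consistency, $n$ can be exponential in $m$ \cite{linial}.

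\subsection{Other Sparsity-Inducing Norms}
We say that a norm $R$ \emph{recovers} $u$ if $R(u)<R(u')$ whenever $Vu'=Vu$ and $u'\ne u$. Absolute norms include weighted, sorted and group $\ell_1$-norms, as well as the vector versions of the norms in \cite{grussler}. The norm below may be tailored to $V$.

\begin{thm}\label{thm:norm}
Let $V\in\SC_m$, $m\ge2$, and let $R$ be an absolute norm. Then every set of $2m-1$ column indices contains the support of a $2$-sparse vector that $R$ does not recover.
\end{thm}

Since this holds for every set of columns, the failure extends to most supports once $s\gg\sqrt m$.

\begin{cor}\label{cor:typical}
In Theorem~\ref{thm:norm}, let $V$ have $n\ge4m$ columns. The fraction of the sets $S$ of size $s$ such that $R$ recovers all vectors supported in $S$ is at most $\exp(-s(s-1)/(8m))$.
\end{cor}

\section{Example -- Fuel Optimal Control}\label{sec:exm}
We return to \eqref{eq:ctrl}. The following table lists the limit of $N_s^\ast/m$ as $m\to\infty$, as given by Theorem~\ref{thm:main}. The last row is the largest limit of $n/m$ allowed by Theorem~\ref{thm:sc}.
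\begin{center}
\begin{tabular}{l|cccc}
 & $s=2$ & $s=3$ & $s=4$ & $s=5$\\ \hline
poles equally spaced in $(0,1)$ & 1.296 & 1.116 & 1.063 & 1.039\\
all poles at $1/2$ & 1.342 & 1.134 & 1.072 & 1.045\\
all poles at $1$ & 1.414 & 1.155 & 1.082 & 1.051\\
best sign-consistent matrix & 2.000 & 1.500 & 1.333 & 1.250
\end{tabular}
\end{center}

Short horizons are also what one finds for small $m$. For five integrators and $N=6$, the kernel is spanned by $(1,-5,10,-10,5,-1)$. The burst $(0,0,10,-10,0,0)$ has $\ell_1$-norm $20$ and loses to $(-1,5,0,0,-5,1)$, which has norm $12$.

In \cite{marmary}, the fifth-order systems with poles $0.98,0.97,\dots,0.94$ and $0.8,0.7,\dots,0.4$ are compared. The column test used there detects no failure up to $N=500$ for the first, and detects failure from column $36$ for the second. By Theorem~\ref{thm:sc}, (BP) is not $2$-exact for either system, under any weights, once $N\ge8$. Any five columns are independent here, so the $2$-sparse inputs concerned are unique solutions of \eqref{eq:l0}.

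Finally, consider a controllable continuous-time plant with a fixed final time. Faster sampling moves all poles towards $1$, which is the best location by Corollary~\ref{cor:poles}. But $N_s^\ast$ stays bounded while $N\to\infty$. Without amplitude bounds, fast sampling therefore destroys $2$-exactness for every such plant.

\section{Conclusion}\label{sec:cncl}
For single-input systems with poles in a sector, the horizon up to which basis pursuit finds all $s$-sparse inputs is an explicit sum over the poles, with matching success and failure guarantees. For sign-consistent matrices, neither weights nor other absolute norms achieve a compression by a factor of two, even for $2$-sparse vectors. Our results do not cover poles outside the sector, multiple inputs or amplitude constraints, and the true width of the transition window remains open.

\appendix
\section{Appendix}
The letters $c,C$ denote positive absolute constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

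\subsection{A logarithmic potential}
Put $\beta_j=(1-\lambda_j)/(1+\lambda_j)$ and $\gamma_j=1-\beta_j^2$. Substitute $z=(1+ix)/(1-ix)$, so that $z=e^{i\xi}$ corresponds to $x=\tan(\xi/2)$. Since $z+\lambda_j=(1+\lambda_j)(1+i\beta_jx)/(1-ix)$, the complex null vectors in \eqref{eq:kernel} correspond exactly to
\begin{equation}\label{eq:Hx}
H=\frac{p(x)\prod_j(1+i\beta_jx)}{(1-ix)^{N-1}},\qquad p\text{ a polynomial with }\deg p\le N-1-m .
\end{equation}
For $0<\tau\le1.01$, let
\[
r_j=\sqrt{1+\beta_j^2\tau^2},\quad \varphi_j=\frac{\sqrt{1+\tau^2}}{r_j},\quad
\Phi=\sum_j\varphi_j,\quad \Delta=\Phi-m,\quad T=\frac12\sum_j(\varphi_j+\beta_j\varphi_j^2).
\]
For $\tau=\tan(\theta/2)$, we have $\Phi=\mathcal N(\theta)$ and $T=\mathcal T(\theta)$. These sums, and similar ones below, are real because non-real poles come in conjugate pairs.

From $\lambda=(1-|\beta|^2-2i\im\beta)/|1+\beta|^2\in\Sigma$, we get
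\begin{equation}\label{eq:lens}
2|\im\beta_j|\le\tan(\pi/8)\,(1-|\beta_j|^2).
\end{equation}
Hence $|\beta_j|\le1$, $|\im\beta_j|\le0.2072$, $\re\beta_j^2\ge-0.043$ and $|\im\beta_j^2|\le\tan(\pi/8)|\beta_j|(1-|\beta_j|^2)\le0.16$. Also,
$\re r_j^2=1+|\beta_j|^2\tau^2-2\tau^2(\im\beta_j)^2\ge|\beta_j|^2(1+\tau^2)$. Therefore, for real $|y|\le1.02$,
\begin{equation}\label{eq:args}
|\arg\gamma_j|\le22.5^\circ,\quad |\arg(1+\beta_j^2y^2)|\le10^\circ,\quad 0.95\le|1+\beta_j^2y^2|\le2.1,\quad \frac{|\beta_j|\tau}{|r_j|}\le0.711 ,
\end{equation}
with the convention $\arg0=0$. Let $\nu=\sum_j|\gamma_j|\le2m$. As $d\varphi_j/d\tau=\tau(1+\tau^2)^{-1/2}\gamma_jr_j^{-3}$ has argument at most $37.5^\circ$ in absolute value,
\begin{equation}\label{eq:scale}
\Phi'(\tau)\asymp\tau\nu,\qquad \Delta(\tau)\asymp\tau^2\nu,\qquad |T'(\tau)|\le C\tau\nu .
\end{equation}
Now define, for $y\in[-\tau,\tau]$ and complex $x$,
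\begin{gather*}
\rho(y)=\frac{\sqrt{\tau^2-y^2}}{\pi(1+y^2)}\sum_j\frac{\gamma_j}{r_j(1+\beta_j^2y^2)},\qquad U(x)=\int_{-\tau}^{\tau}\log|x-y|\,\rho(y)\,dy,\\
E(x)=U(x)-U(0)+\sum_j\log|1+i\beta_jx|-T\log|1+ix|-(\Phi-T)\log|1-ix| .
\end{gather*}

\begin{lem}\label{lem:pot}
Let $0<\tau\le1.01$ and $0<\delta\le10^{-3}$.
\begin{enumerate}[label=\roman*.]
\item $0\le\rho\le Cm$ and $\int\rho=\Delta$.
\item $E=0$ on $[-\tau,\tau]$. On $Q:=\{|\re x|\le(1-\delta)\tau,\ |\im x|\le\delta\tau/100\}$, we have $E(x)\ge c\,\delta^{1/2}\Delta\,|\im x|/\tau$.
\item $E\le0$ on $\R$, and $E(x)\le-c\,\delta^{3/2}\Delta$ for real $|x|\ge(1+\delta)\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Item i.} The bounds on $\rho$ follow from \eqref{eq:args}. Let $Y(x)=x\sqrt{1-\tau^2/x^2}$, which is analytic off $[-\tau,\tau]$. For $\beta\in\{1,\beta_1,\dots,\beta_m\}$,
\[
\frac1\pi\int_{-\tau}^\tau\frac{\sqrt{\tau^2-y^2}}{(1+\beta^2y^2)(x-y)}\,dy=\frac{x\sqrt{1+\beta^2\tau^2}-Y(x)}{1+\beta^2x^2}.
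\]
Indeed, both sides are bounded and analytic off the segment, vanish at infinity, and have the same jump across it. Using $\frac{\gamma_j}{(1+y^2)(1+\beta_j^2y^2)}=\frac1{1+y^2}-\frac{\beta_j^2}{1+\beta_j^2y^2}$, we obtain
\begin{equation}\label{eq:cauchy}
\int\frac{\rho(y)\,dy}{x-y}=\frac{\Phi x}{1+x^2}-\sum_j\frac{\beta_j^2x}{1+\beta_j^2x^2}-\frac{Y}{1+x^2}\sum_j\frac{\gamma_j}{r_j(1+\beta_j^2x^2)} .
\end{equation}
Multiplying by $x$ and letting $x\to\infty$ gives $\int\rho=\Phi-m$.

\emph{Item ii.} Off the segment and its logarithmic singularities, $E$ is locally the real part of an analytic function $\mathcal E$. The definition of $T$ gives
\[
\sum_j\frac{\beta_j}{1+\beta_j^2x^2}+\frac{\Phi-2T}{1+x^2}=\frac{Y^2}{1+x^2}\sum_j\frac{\beta_j\gamma_j}{r_j^2(1+\beta_j^2x^2)} .
\]
Together with \eqref{eq:cauchy} and $r_j^2+\beta_j^2Y^2=1+\beta_j^2x^2$, this yields
\begin{equation}\label{eq:Eprime}
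\mathcal E'=-\frac{Y}{1+x^2}\sum_j\frac{\gamma_j\,(1-i\beta_jY/r_j)}{r_j(1+\beta_j^2x^2)}
=-\frac{Y}{1+x^2}\sum_j\frac{\gamma_j}{r_j^3\,(1+i\beta_jY/r_j)} .
\end{equation}
For $x=y\pm iv$ with $|y|<\tau$ and $v>0$, we have $Y=\pm iq$, where $q=\sqrt{\tau^2-x^2}$. So the boundary values of $\mathcal E'$ on the segment are purely imaginary. As $E$ is continuous there and $E(0)=0$, it vanishes on the segment. Moreover,
\[
\frac{\partial}{\partial v}E(y\pm iv)=\sum_j\re\frac{q\,\gamma_j}{(1+x^2)\,r_j^3\,(1\mp\beta_jq/r_j)} .
\]
On $Q$, we have $\re q^2\ge\delta\tau^2$, $|\im q^2|\le\delta\tau^2/50$ and $|q|\le(1+10^{-5})\tau$. Thus $|\arg(q/(1+x^2))|\le0.6^\circ$ and $|\beta_jq/r_j|\le0.712<\sin45.5^\circ$. Each fraction therefore has argument at most $0.6^\circ+37.5^\circ+45.5^\circ<84^\circ$ in absolute value, and modulus at least $c\,\delta^{1/2}\tau|\gamma_j|$. Integrating in $v$ and using \eqref{eq:scale} proves the claim.

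\emph{Item iii.} $E$ is even on $\R$, so let $x>\tau$. With $w=Y(x)/(x\sqrt{1+\tau^2})$, put
\[
g_j(x)=\frac12\log\Big|\frac{1+w\varphi_j}{1-w\varphi_j}\Big|-(\re\varphi_j)\artanh w,\qquad\text{so that}\qquad
g_j'(x)=\frac{Y(x)}{1+x^2}\re\frac{\gamma_j}{r_j(1+\beta_j^2x^2)} .
\]
In the first form of \eqref{eq:Eprime}, the terms with $i\beta_jY/r_j$ have a purely imaginary sum. Since $g_j(\tau)=0$, it follows that $E=-\sum_jg_j$. (At a real zero of $1+i\beta_jx$, both sides have the same logarithmic singularity, so the identity continues across it.)

By \eqref{eq:args}, $g_j'\ge c|\gamma_j|Y$ on $[\tau,(1+\delta)\tau]$, whence $g_j((1+\delta)\tau)\ge c\,\delta^{3/2}\tau^2|\gamma_j|$. The sign of $g_j'$ is that of an affine function of $x^2$. So $g_j$ first increases and then possibly decreases.

If $|\beta_j|\ge0.4$, then \eqref{eq:lens} gives $|\arg\beta_j^2|\le52^\circ$. The last fraction in $g_j'$ then has argument at most $22.5^\circ+5^\circ+52^\circ$ in absolute value, so $g_j$ never decreases. If $|\beta_j|<0.4$, then $|1+r_j|\ge1.9$ and $|\varphi_j|=|1+\tau^2\gamma_j/r_j^2|^{1/2}\le1+0.62\tau^2$. Consequently,
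\[
g_j(\infty)=\log\frac{|1+r_j|}{|\beta_j|(1+\sqrt{1+\tau^2})}-(\re\varphi_j-1)\arsinh\frac1\tau\ \ge\ \log\frac{1.9}{0.4\cdot2.43}-0.62\tau>0.04 ,
\]
with $g_j(\infty)=\infty$ if $\beta_j=0$. In both cases $g_j\ge0$, and $g_j(x)\ge c\,\delta^{3/2}\tau^2|\gamma_j|$ for $x\ge(1+\delta)\tau$. It remains to sum over $j$ and use \eqref{eq:scale}.
\end{proof}

\subsection{Proof to Lemma~\ref{lem:band}}
\begin{proof}
Let $\tau=\tan(\theta/2)$, $h\neq0$, and write $H$ as in \eqref{eq:Hx}. The function
\[
\log|p(x)|+(\Phi-N+1)\log|1+ix|-U(x)+U(0)
\]
is subharmonic off $[-\tau,\tau]$. It is bounded above near infinity, because $\deg p+\Phi-N+1\le\Delta=\int\rho$. On $\R$ it equals $\log|H|-E$, which is at most $\log\|h\|_1$ on the segment. By the maximum principle, $|H|\le e^{E}\|h\|_1$ on $\R$. Since $\tan((1+\delta)\theta/2)\ge(1+\delta)\tau$, the claim follows from Lemma~\ref{lem:pot}.iii.
\end{proof}

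\subsection{Proof to Lemma~\ref{lem:logan}}
\begin{proof}
For $r\in\Z$, let $P_r=\sum_j|h_{r+js}|$ be the mass of the residue class of $r$ modulo $s$. By the band limitation,
\begin{equation}\label{eq:alias}
\sum_jh_{r+js}e^{ij\omega}=s^{-1}e^{-ir\omega/s}\,\hat h(\omega/s),\qquad|\omega|\le\pi .
\end{equation}
The left-hand side thus vanishes for $|\omega-\pi|\le\delta\pi$. Averaging over this interval gives $\sum_j(-1)^j\sinc(\delta j)h_{r+js}=0$. Since $|\sinc y|\le1/(1+\delta^2)$ for $|y|\ge\delta$, we get
\begin{equation}\label{eq:one}
(2+\delta^2)|h_r|\le P_r .
\end{equation}

Next, we show that two entries of one class are controlled by \emph{every} other class:
\begin{equation}\label{eq:two}
|h_p|+|h_{p+ds}|\le\Big(1-\frac1{4s^2}\Big)P_r\qquad\text{for all }d\ge1,\ r\not\equiv p\pmod s .
\end{equation}
After a shift, and possibly the reflection $t\mapsto ds-t$, we may take $p=0$ and $x:=r/s\in[1/s,1/2]$. Put $b_j=(-1)^jh_{r+js}$. By \eqref{eq:alias} at $\omega=\pi$, we have $\sum_jb_j=0$. Fourier inversion of \eqref{eq:alias} gives $h_{ls}=\sum_jh_{r+js}\sinc(x+j-l)$ for $l\in\Z$, so that
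\[
h_0\pm(-1)^dh_{ds}=\frac{\sin\pi x}{\pi}\sum_jb_j\,\psi_\pm(x+j),\qquad\psi_\pm(y)=\frac1y\pm\frac1{y-d} .
\]
As $\sum_jb_j=0$, the last sum is bounded in absolute value by $P_r/2$ times the oscillation ($\sup-\inf$) of $\psi_\pm$ on $x+\Z$.

The extreme values of $\psi_-$ are taken at $x$ and $d+x$. Its oscillation is $2/(x(1-x^2/d^2))\le2/(x(1-x^2))$. This gives the bound $P_r\sinc(x)/(1-x^2)\le(1-x^2/4)P_r$, by the product formula for the sine. The oscillation of $\psi_+$ is at most
\[
\frac1x+\frac1{1+x}+\frac1{1-x}+\frac1{2-x}\le\frac1{x(1-x)}+\frac32 .
\]
With $\sin\pi x\le4x(1-x)\le1$, this gives the bound $5.5P_r/(2\pi)\le\frac{15}{16}P_r\le(1-x^2/4)P_r$. So \eqref{eq:two} holds.

Finally, let $|S|=s$. In each class that meets $S$, pick an element of $S$ with largest $|h_t|$ and assign it to its own class. Assign the remaining elements of $S$ bijectively to the classes that miss $S$. If such an element $t$ is assigned to the class $r$, then \eqref{eq:two} gives $2|h_t|\le(1-1/(4s^2))P_r$, and hence $(2+1/(2s^2))|h_t|\le P_r$. For the picked elements, use \eqref{eq:one}. Every class is used once, so summation proves the lemma.
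\end{proof}

\subsection{Proof to Theorem~\ref{thm:main}}
\begin{proof}
Let $L\ge\log(2m)$, and let $K\ge2$ be a large absolute constant. In Steps 1--4, the constants $c,C$ do not depend on $K$, and we assume
\begin{equation}\label{eq:regime}
\Delta_s:=N_s-m\ge C_1L,\quad C_1:=10^{9/2}K^2,\qquad\text{so that}\qquad\delta:=(K^2L/\Delta_s)^{2/3}\le10^{-3}.
\end{equation}
By \eqref{eq:scale}, $\Delta_s\asymp\nu/s^2$. Hence $m$, $N_s$, $s$ and $1/\delta$ are all at most $e^{CL}$. For $|l|\le4$, put $\tau_l=\tan((1+l\delta)\pi/2s)$, and note that $s\tau_l\le2.02$. Again by \eqref{eq:scale},
\begin{equation}\label{eq:window}
\delta^{3/2}\Delta(\tau_l)\asymp K^2L,\qquad
|\Phi(\tau_l)-N_s|+|T(\tau_l)-\mathcal T(\pi/s)|\le C\delta\Delta_s=CK^{4/3}\Delta_s^{1/3}L^{2/3}.
\end{equation}

\emph{Step 1: Success.} Let $N-1\le\Phi(\tau_{-3})$, and let $h$ lie in the alternated kernel, with $\|h\|_1=1$. Extend $h$ by zeros to $\Z$. By Lemma~\ref{lem:band},
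\[
|\hat h(\xi)|\le\varepsilon:=e^{-cK^2L}\qquad\text{for }(1-2\delta)\pi/s\le|\xi|\le\pi .
\]
Let $\chi$ be the even function on $[-\pi,\pi]$ that equals $1$ for $|\xi|\le(1-2\delta)\pi/s$, equals $0$ for $|\xi|\ge(1-\delta)\pi/s$, and is linear in between. Split $h=h'+h''$ with $\widehat{h'}=\chi\hat h$. Then $\widehat{h''}$ is bounded by $\varepsilon$, and its derivative by $N+s/\delta$. By Cauchy--Schwarz and Parseval, with $M=\lceil\varepsilon^{-1/2}\rceil$,
\[
\|h''\|_1\le(2M+1)\varepsilon+\sqrt{2/M}\,(N+s/\delta)\le e^{CL}\varepsilon^{1/4}.
\]
Lemma~\ref{lem:logan} applies to $h'$. For $|S|\le s$ and large $K$, we thus obtain
\[
\|h_S\|_1\le\frac{1+\|h''\|_1}{2+e^{-CL}}+\|h''\|_1<\frac12 .
\]
By Proposition~\ref{prop:nsp}, $N_s^\ast\ge\Phi(\tau_{-3})$.

\emph{Step 2: A concentrated sequence.} Let $S=(0:s-1)$, $x_t=(t+\frac12)/s-\frac12$, $\eta^2=\delta^2/(KL)$, and
\[
f_t=a(x_t)e^{-\eta^2x_t^2}\quad(t\in\Z),\qquad a(x)=\frac{\cos\pi x}{\frac14-x^2}=\int_{-\pi}^{\pi}\cos(\omega/2)e^{-i\omega x}\,d\omega .
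\]
Note that $|x_t|<\frac12$ exactly for $t\in S$, and that $f_t\ge1$ there. For $|x|<\frac12$, the terms
\[
(-1)^ja(x+j)=\cos(\pi x)\Big(\frac1{x+j+\frac12}-\frac1{x+j-\frac12}\Big)
\]
sum to zero over $j\in\Z$, and only the one with $j=0$ is positive. Hence $\sum_{t\in S}a(x_t)=\sum_{t\notin S}|a(x_t)|$. The terms with $|j|\ge2$ have total mass at least $\frac43\cos\pi x$, and some $t\in S$ has $|x_t|\le\frac14$. Comparing the Gaussian factor with its values at $\frac12$ and $\frac32$, we get
\begin{equation}\label{eq:margin}
\sum_{t\in S}f_t-\sum_{t\notin S}|f_t|\ge0.9\,\big(e^{-\eta^2/4}-e^{-9\eta^2/4}\big)\ge\eta^2 .
\end{equation}
The function $\hat f$ is entire. Let $J=[-\pi,\pi]+2\pi s\Z$, $v=s\im\xi$, and let $d$ be the distance from $s\re\xi$ to $J$. Poisson summation under the integral defining $a$ gives
\begin{equation}\label{eq:fhat}
|\hat f(\xi)|\le e^{|v|/2}\,\frac{s\sqrt\pi}{\eta}\int_J\exp\Big(\frac{v^2-(s\re\xi-\omega)^2}{4\eta^2}\Big)d\omega
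\le2\pi s\exp\Big(\frac{|v|}2+\frac{v^2-d^2}{4\eta^2}\Big).
\end{equation}

\emph{Step 3: Discretization of the potential.} From now on, $\tau=\tau_4$, $N=\lceil\Phi\rceil+1$ and $t_0=\lfloor T\rfloor$. Let $\mu(y)=\int_{-\tau}^y\rho$. Define nodes by $\mu(y_l)=l$ for $l\in(1:\lfloor\Delta\rfloor)$, and let $P(x)=\prod_l(x-y_l)$.

We have $\tau_2\le(1-\delta)\tau$ and $\tau_2-\tau_1\ge\delta/s$. So we can choose $y_\ast\in[\tau_1,\tau_2]$ such that $\pm y_\ast$ are at distance at least $e^{-CL}$ from all nodes. Let $\Gamma\subset Q$ be the positively oriented boundary of the rectangle $|\re x|\le y_\ast$, $|\im x|\le\delta\tau/100$. We claim that
\begin{equation}\label{eq:disc}
\log|P|\le U+CL\ \text{ on }\R,\qquad \log|P|\ge U-CL\ \text{ on }\Gamma .
\end{equation}
Take $\kappa=1/(Cm)$ with $\rho\le1/\kappa$, so that the nodes are $\kappa$-separated. For fixed $x$, let $\ell(y)=\log\max\{|x-y|,\kappa\}$. The counting function of the nodes is $\lfloor\mu\rfloor$. With $\{\cdot\}$ denoting the fractional part, integration by parts gives
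\[
\sum_l\ell(y_l)-\int\ell\rho=-\{\Delta\}\,\ell(\tau)+\int_{-\tau}^{\tau}\{\mu\}\,d\ell .
\]
The total variation of $\ell$ on $[-\tau,\tau]$ is at most $2\log(1+2\tau/\kappa)\le CL$. Also $\ell(\tau)\ge-CL$ always, and $\ell(\tau)\le C$ for $x\in\Gamma$. Further, $0\le\int\ell\rho-U(x)\le2$. Finally, $\sum_l\ell(y_l)-\log|P(x)|$ is nonnegative. On $\Gamma$ it is at most $CL$, since at most three nodes lie within $\kappa$ of $x$, each at distance at least $e^{-CL}$. This proves \eqref{eq:disc}.

Now set
\[
\Omega(x)=e^{-U(0)}\,\frac{P(x)\prod_j(1+i\beta_jx)}{(1+ix)^{t_0}(1-ix)^{N-1-t_0}} .
\]
On and inside $\Gamma$, this function is analytic, and its only zeros are simple zeros at nodes. Moreover,
\[
\log|\Omega|=E+(\log|P|-U)+(T-t_0)\log\Big|\frac{1+ix}{1-ix}\Big|-(N-1-\Phi)\log|1-ix| .
\]
Both $T-t_0$ and $N-1-\Phi$ lie in $[0,1)$. By Lemma~\ref{lem:pot} and \eqref{eq:disc},
\begin{equation}\label{eq:Omega}
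|\Omega|\le e^{CL}\ \text{ on }\R,\qquad|\Omega|\ge e^{E-CL}\ \text{ on }\Gamma .
\end{equation}

\emph{Step 4: Failure.} Let $F(x)=\hat f(2\arctan x)$. On $Q$, we have $2s|\arctan x-\arctan\re x|\le\delta/10$. So \eqref{eq:fhat} gives $|F|\le Cse^{KL}$ on $Q$. On the vertical sides of $\Gamma$, and for real $|x|\ge y_\ast$, we have $d\ge3\delta$ in \eqref{eq:fhat}, and therefore $|F|\le Cse^{-KL}$. By Lemma~\ref{lem:pot}.ii and \eqref{eq:window}, $E\ge0$ on $\Gamma$, and $E\ge cK^2L$ on its horizontal sides. For large $K$, \eqref{eq:Omega} thus yields
\[
|F/\Omega|\le e^{(C-K)L}\quad\text{on }\Gamma .
\]
Consider the interpolant
\[
G(x)=\sum_{|y_l|<y_\ast}\frac{F(y_l)\,\Omega(x)}{\Omega'(y_l)(x-y_l)} .
\]
The function $z^{t_0}G$ has the form \eqref{eq:Hx}. Hence it is a polynomial $\sum_{t=0}^{N-1}h_tz^t$, and $\re h$ lies in the alternated kernel of $\Cc^N(A,b)$. For real $x\ne\pm y_\ast$, the residue theorem gives
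\[
\mathbf 1_{\{|x|<y_\ast\}}F(x)-G(x)=\frac{\Omega(x)}{2\pi i}\oint_\Gamma\frac{F(\zeta)\,d\zeta}{\Omega(\zeta)(\zeta-x)} .
\]
We integrate the absolute value with respect to $d\xi=2\,dx/(1+x^2)$. For non-real $\zeta\in\Gamma$, we have $\int d\xi/|\zeta-x|\le C\log(1/|\im\zeta|)$, and the integral of this bound along $\Gamma$ is at most $e^{CL}$. Using \eqref{eq:Omega} and the bound on $F$ for $|x|\ge y_\ast$, we get $\int|F-G|\,d\xi\le e^{(C-K)L}$. Comparing Fourier coefficients, with $h$ extended by zeros,
\[
|h_{t_0+t}-f_t|\le e^{(C-K)L}\qquad\text{for all }t\in\Z .
\]
For large $K$, $\re h$ is therefore positive on $B=t_0+S$; in particular, $B\subset(0:N-1)$. As $h$ has at most $N$ non-zero entries, \eqref{eq:margin} and $\eta^2\ge e^{-CL}/K$ give
\[
\sum_{t\in B}\re h_t-\sum_{t\notin B}|\re h_t|\ge\eta^2-Ne^{(C-K)L}>0
\]
for large $K$. We now fix $K$.

The vector $((-1)^t\re h_t)_t$ is a null vector for the horizon $N$ and, after padding, for all longer ones. If $u$ has non-zero entries of alternating signs on $B$, then adding a small multiple of this vector, with a suitable sign, strictly decreases $\|u\|_1$. Thus $u$ does not solve (BP), and $N_s^\ast\le\lceil\Phi(\tau_4)\rceil$. Together with Step~1 and \eqref{eq:window}, this proves both items under \eqref{eq:regime}, with $C\Delta_s^{1/3}L^{2/3}$ in place of $W_s$.

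\emph{Step 5: The remaining case.} Take $L=C_2\log(2m)$ and $m'=\lceil3C_1L\rceil$, with $C_2$ so large that $L\ge\log(2(m+m'))$. It remains to prove item~i when $\Delta_s<C_1L$. Since $N_s^\ast\ge m$, it suffices to show $N_s^\ast\le m+CL$.

If $\Delta_2\ge C_1L$, let $s'<s$ be the largest index with $\Delta_{s'}\ge C_1L$. Then $\Delta_{s'}\asymp\Delta_{s'+1}<C_1L$, so $N_s^\ast\le N_{s'}^\ast\le m+CL$ by Step~4.

If $\Delta_2<C_1L$, append $m'$ poles at $1$. Each adds $\sqrt2-1>1/3$ to $\Delta_2$, so the new system $A'$ has $C_1L\le\Delta_2\le CL$. By \eqref{eq:kernel}, its null vectors are null vectors of the original system. Hence $N_s^\ast(A)\le N_2^\ast(A')\le m+CL$, again by Step~4.
\end{proof}

\subsection{Proof to Corollary~\ref{cor:poles}}
\begin{proof}
Let $\tau=\tan(\pi/2s)\le1$. For poles in $\Sigma$, \eqref{eq:args} and \eqref{eq:scale} give $m\le N_s\le m\sqrt{2/0.95}<1.5m$. For real $\beta_j$, we have $\varphi_j\le\sqrt{1+\tau^2}=1/\cos(\pi/2s)$, with equality exactly when $\lambda_j=1$. Now apply Theorem~\ref{thm:main}.
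\end{proof}

\subsection{Proof to Lemma~\ref{lem:flow}}
\begin{proof}
After the normalization $\sum_j\|h^j\|_1=1$, the conclusion passes to limits. So let $V\in\SSC_m$, with columns $v_t$. Let $f$ be a non-zero linear functional that vanishes on $v_p$ for all $p\in F$. Then $f(v_{c_j})\ne0$, and there is a unique $h^j\in\ker V$ of the form
\[
h^j=\frac{e_{c_j}}{f(v_{c_j})}-\frac{e_{c_{j+1}}}{f(v_{c_{j+1}})}+\sum_{p\in F}h^j_pe_p .
\]
This gives \eqref{eq:flow} at $t=c_j$. The sum $\sum_jh^j$ is a null vector supported in $F$, so it vanishes.

Fix $p\in F$. Let $[a,b]$ be the determinant of the columns indexed by $F\setminus\{p\}$, followed by $v_a$ and $v_b$. Then $f(v_a)=\gamma[p,a]$ for a constant $\gamma\ne0$. Put $a=c_j$ and $b=c_{j+1}$. Applying the functional $v_t\mapsto[t,b]$ to $Vh^j=0$ yields
\[
h^j_p=-\frac{[a,b]}{\gamma\,[p,a]\,[p,b]} .
\]
For distinct $t,t'\notin F\setminus\{p\}$, sorting the columns shows that $\sign[t,t']=\sigma\varepsilon_t\varepsilon_{t'}\sign(t'-t)$. Here $\sigma$ is the common sign of the minors, and $\varepsilon_t=(-1)^{|\{q\in F\setminus\{p\}:\,q>t\}|}$. Up to a factor independent of $j$, the sign of $h_p^j$ is thus that of $(b-a)(a-p)(b-p)$. This product is negative exactly for the one $j$ with $p\in B_j$. Since $\sum_jh^j_p=0$, \eqref{eq:flow} follows at $t=p$.
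\end{proof}

\subsection{Proof to Theorem~\ref{thm:sc}}
\begin{proof}
Absorb the weights into the columns and let $k=n-m$. If $n\le s(k+1)$, choose the $c_j$ in Lemma~\ref{lem:flow} so that all $|B_j|\le s$. Summing \eqref{eq:flow} gives $\sum_j\|h^j_{B_j}\|_1=\frac12\sum_j\|h^j\|_1>0$. So some non-zero $h^j$ violates the condition in Proposition~\ref{prop:nsp}.

Conversely, let $n>s(k+1)$. Let $W\in\SSC_2$ have the columns $(\cos\vartheta_j,\sin\vartheta_j)^{\mathsf T}$, where
\[
0\le\vartheta_0<\dots<\vartheta_k\le\frac1{s(k+1)},\qquad\vartheta_{k+1}=\frac\pi2 .
\]
Let $0\ne a\in\ker W$. Taking the inner product of $Wa=0$ with each column shows $\|a\|_\infty<\frac12\|a\|_1$. The second row of $W$ shows $|a_{k+1}|\le\|a\|_\infty/s$.

By Proposition~\ref{prop:sc}.ii, the alternated kernel of $W$ is the row space of some $X\in\SC_k$. Replace each of the first $k+1$ columns of $X$ by $s$ adjacent copies, divided by $s$. Replace the last one by $n-s(k+1)$ copies, divided by that number. The result is again in $\SC_k$, so its row space is the alternated kernel of some $V\in\SC_m$ with $n$ columns. Every non-zero $h\in\ker V$ comes from an $a$ as above, with $\|h\|_1=\|a\|_1$ and $\|h\|_\infty\le\|a\|_\infty/s$. Hence $\|h_S\|_1<\frac12\|h\|_1$ for $|S|\le s$. This condition is open among matrices of rank $m$, so Proposition~\ref{prop:sc}.i allows us to take $V\in\SSC_m$.
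\end{proof}

\subsection{Proof to Theorem~\ref{thm:norm}}
\begin{proof}
Restrict $V$ and $R$ to the given $2m-1$ columns. The restricted matrix is a limit of matrices in $\SSC_m$. Scale its columns so that $R(e_t)=1$ for all $t$; then $R\le\|\cdot\|_1$. Suppose that $R$ recovers all $2$-sparse vectors.

Apply Lemma~\ref{lem:flow} with $k=m-1$ and $c_j=2j+1$. Then $B_j\cap F$ is a single index for $j<k$, and is empty for $j=k$. Split
\[
h^j=x_j^-+x_j^++o_j+z_j
\]
into its parts on $\{c_j\}$, $\{c_{j+1}\}$, $B_j\cap F$ and $F\setminus B_j$. By \eqref{eq:flow},
\begin{equation}\label{eq:balance}
\sum_j\|o_j\|_1=\sum_j\|z_j\|_1 .
\end{equation}
For each integer $M\ge0$, the vectors $u=x_j^\pm+(M+1)o_j$ are $2$-sparse, so $R(u)\le R(u-h^j)$. As $R$ is absolute, this gives
\[
R\big(x_j^\pm+(M+1)o_j\big)\le R\big(x_j^\mp+Mo_j\big)+\|z_j\|_1 .
\]
By iteration and monotonicity, $M\|o_j\|_1\le\max_\pm R(x_j^\pm)+M\|z_j\|_1$. Letting $M\to\infty$ shows $\|o_j\|_1\le\|z_j\|_1$. By \eqref{eq:balance}, equality holds for every $j$.

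Since $o_k=0$, we get $z_k=0$. So $h^k$ is a $2$-sparse null vector, and it can be recovered only if $h^k=0$. Next, assume $h^{j-1}=0$. Then $x_j^-=0$ by \eqref{eq:flow}. If $h^j\ne0$, the recovery of $x_j^++o_j$ yields
\[
\|o_j\|_1\le R(x_j^++o_j)<R(z_j)\le\|z_j\|_1 ,
\]
which is impossible. Going around the cycle, all $h^j$ vanish, contrary to Lemma~\ref{lem:flow}.
\end{proof}

\subsection{Proof to Corollary~\ref{cor:typical}}
\begin{proof}
Join two indices by an edge if $R$ recovers all vectors supported on them. By Theorem~\ref{thm:norm}, this graph has no clique with more than $r=2m-2$ vertices. Every set counted in the corollary is a clique, so we may assume $s\le r$. By Zykov's theorem \cite{zykov}, a graph on $n$ vertices without an $(r+1)$-clique has at most $\binom rs(n/r)^s$ cliques of size $s$. Dividing by $\binom ns$ bounds the fraction by
\[
\prod_{l=0}^{s-1}\frac{1-l/r}{1-l/n}\le\exp\Big(-\binom s2\Big(\frac1r-\frac1n\Big)\Big)\le\exp\Big(-\frac{s(s-1)}{8m}\Big).\qedhere
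\]
\end{proof}

\end{document}
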